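\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\Sw}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hf}{\hat f}
\newcommand{\SampleHedge}{\textsc{SampleHedge}}
\newcommand{\SleepingMax}{\textsc{SleepingMax}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Stochastic decision sets with bottleneck losses:\\
minimax regret and a threshold at availability one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for learning with randomly available composite actions assume that an action costs the sum of its components. Often it costs their maximum: a route fails as soon as one link does. We ask whether one can still compete with every mapping from decision sets to actions when losses are adversarial and only available components report them. Existing bounds are exponential in the number $m$ of components per action. We give bounds that are polynomial in $m$ and in the total number $d$ of components. For arbitrary availability distributions and each fixed $m$, the minimax regret is $\min\{T,\,d^{1/4}T^{3/4},\,d^{m/2}\sqrt T\}$ up to logarithms. When components are available independently with probability at least $p$, there is a threshold at $p=1/2$. From the threshold upward, the full-information bound $O(\sqrt{mT\log d})$ is attainable. Below it, no bound $\mathrm{poly}(d)\sqrt T$ holds, and the best exponent in a bound $\mathrm{poly}(m,\log d)\,T^\alpha$ is exactly $\alpha=1-\frac{p}{2(1-p)}$.
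\end{abstract}

\section{Introduction}

A learner that builds its actions from unreliable parts has to work, in each round, with the parts that happen to be up. A router picks a path among the working links, and a monitoring system reads a few of the working sensors. In both examples the value of an action is often decided by a single part. A packet is lost if any link on its path drops it, and a stream runs at the speed of its slowest link. An event is detected as well as the best selected sensor detects it. The objective is then a \emph{maximum} over the chosen components.

Learning with stochastic availability and adversarial losses was introduced by Kanade et al.~\cite{KMB}, building on the sleeping experts of Kleinberg et al.~\cite{KNS}. Neu and Valko~\cite{NV} extended it to actions made of at most $m$ out of $d$ components, with additive losses. They measure regret against all mappings from decision sets to actions, and they study \emph{restricted feedback}, in which only available components report their losses. For this feedback their Counting Asleep Times (CAT) estimator gives two bounds. One is $\mathrm{poly}(d)\sqrt T$ for any availability distribution. The other is $\mathrm{poly}(m)\sqrt{T\log d/p}$ when every component is available with probability at least $p$. Rates of order $\sqrt T$ have since been obtained under bandit feedback, for single arms~\cite{SZ} and for general linear losses~\cite{EMOW}.

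Additivity matters twice in this theory. It lets the learner estimate each component separately, and it reduces the huge pool of policies to a family with $d$ parameters. With a maximum, the best policy depends on how up to $m$ losses vary together, and those losses are seldom seen together. The results above then apply only after every action is made an expert of its own. This gives regret of order $d^{m/2}\sqrt T$, or $p^{-m/2}\sqrt T$ when an action is available whenever its independent components are, up to factors of $\sqrt{m\log d}$. For a fixed decision set, exponential dependence on $m$ is known to be unavoidable under semi-bandit~\cite{SJR} and bandit~\cite{CHW} feedback, unless one makes assumptions such as independence of the component losses~\cite{CHL}. Competing with all mappings from \emph{adversarial} patterns of missing features also has an exponential cost~\cite{RAB}. To our knowledge, non-additive losses have not been studied under restricted feedback.

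In this paper we show that restricted feedback avoids the exponential cost, and we find what becomes of each of the two bounds of~\cite{NV}. For arbitrary availability, regret $\widetilde O((md)^{1/4}T^{3/4})$ is attainable, and no bound polynomial in $d$ has a smaller exponent of $T$ (Theorems~\ref{thm:general} and~\ref{thm:generallb}). For independent failures, the answer depends on $p$. If $p\ge1/2$, we recover the full-information bound, even when most actions are never observed in their entirety. If $p<1/2$, the best exponent compatible with logarithmic dependence on $d$ is $1-\frac p{2(1-p)}$ (Theorems~\ref{thm:indep} and~\ref{thm:exponent}). The threshold stays at $1/2$ when polynomial factors of $d$ are allowed, already for the problem of picking any $m$ working components (Theorem~\ref{thm:msets}).

Our results for independent failures rest on a connection with \emph{lossy population recovery}, the problem of learning a distribution from samples with random erasures~\cite{DRWY,MS,DOS}. Its sample complexity, including a transition at erasure probability $1/2$, was determined by Polyanskiy, Suresh and Wu~\cite{PSW}. Lemma~\ref{lem:psw} is theirs, and Lemma~\ref{lem:pair} is a variant of their lower-bound construction. Estimation lower bounds do not by themselves give regret lower bounds, since the learner only has to compare actions that become available, and it observes those in full.

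\section{Background}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{.92\textwidth}
\textbf{Parameters}: a family $\Sw$ of subsets of $[d]$ of size at most $m$, a horizon $T$, and an unknown distribution $\P$ over nonempty subfamilies of $\Sw$.\\
\textbf{In each round $t=1,\dots,T$:}
\begin{enumerate}
\item Knowing the earlier rounds, the environment fixes $\ell_t\in[0,1]^d$.
\item A decision set $\Sw_t\sim\P$ is drawn independently and shown to the learner.
\item The learner selects $V_t\in\Sw_t$ and pays $f_t(V_t)$, where $f_t(v)=\max_{i\in v}\ell_{t,i}$.
\item The learner sees $\ell_{t,i}$ for every $i$ in $\D_t=\bigcup_{v\in\Sw_t}v$.
\end{enumerate}
\end{minipage}}
\caption{Bottleneck losses under restricted feedback.}
\label{fig:protocol}
\end{figure}

Figure~\ref{fig:protocol} gives the protocol, which is that of~\cite{NV} with the sum replaced by a maximum. We set $f_t(\emptyset)=0$. Let $\G_t$ be the sigma-algebra generated by the first $t-1$ rounds and by $\ell_t$. Both $\Sw_t$ and the learner's fresh randomness in round $t$ are independent of $\G_t$. Logarithms are natural, and
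\[
\Lambda=m+\log|\Sw|\le m\bigl(1+\log(d+1)\bigr).
\]

A \emph{policy} $\pi$ maps each decision set to one of its members. The regret is
\[
R_T=\max_\pi\sum_{t=1}^T\E\bigl[f_t(V_t)-f_t(\pi(\Sw_t))\bigr].
\]
Let $F(v)=\frac1T\sum_t\E f_t(v)$. By independence, the total expected loss of $\pi$ is $T\,\E F(\pi(\Sw_1))$, so the best policy minimizes $F$ on every decision set. Our upper bounds allow adaptive environments. Our lower bounds hold for learners that know $\P$, and use i.i.d.\ loss vectors, for which
\begin{equation}\label{eq:iid}
R_T=\sum_{t=1}^T\E\Bigl[F(V_t)-\min_{v\in\Sw_t}F(v)\Bigr].
\end{equation}

We say that failures are \emph{independent at level $p$} if the events $\{i\in\D_t\}$, $i\in[d]$, are independent with probabilities $a_i\ge p$. The learner knows $p$ but not the $a_i$.\footnote{In a network, a working link may lie on no available path. If all working links report their losses, the upper bounds hold verbatim with $\D_t$ taken to be the set of working links.} In the \emph{gain version}, which models sensor selection, the learner maximizes $f_t$. Theorems~\ref{thm:general}, \ref{thm:generallb}, \ref{thm:indep} and~\ref{thm:msets} hold for it by the same proofs with signs reversed.

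\section{Loss estimation by alternating sums}\label{sec:est}

Suppose that failures are independent. We want to estimate $f_t(v)$ for every action, including those with missing components. For binary losses $1-f_t(v)=\prod_{i\in v}(1-\ell_{t,i})$, so one could substitute the CAT estimates $\ell_{t,i}\II{i\in\D_t}N_{t,i}$, where $N_{t,i}$ is the waiting time until $i$ is next available. The product is unbiased. However, each component with loss one multiplies its second moment by $2(1-a_i)/a_i$, which exceeds one when $a_i<2/3$.

Suppose instead that each component is seen with probability exactly $1/2$, and sort the observed losses in $v$ as $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$. Then
\begin{equation}\label{eq:alt}
2\bigl(\ell_{(1)}-\ell_{(2)}+\ell_{(3)}-\cdots\bigr)
\end{equation}
lies in $[0,2]$ and is unbiased for $f_t(v)$. Indeed, the alternating sum is the measure of the levels $u\in[0,1]$ exceeded by an odd number of observed losses. For $u<f_t(v)$ that number is odd with probability $1/2$, and otherwise it is zero. The parity idea appears in~\cite{GT,DRWY}. For $p<1/2$ we accept some bias to limit the range of the estimate. Write
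\[
r=\frac{1-p}{p},\qquad \psi(z)=\frac{1+z}{1-z}.
\]
The map $\psi$ sends the unit disk onto the right half-plane, and
\begin{equation}\label{eq:mobius}
\psi(1-p+pz)=r+\psi(z)/p.
\end{equation}

\begin{lemma}[Polyanskiy, Suresh and Wu~\cite{PSW}]\label{lem:psw}
Let $p\le1/2$, $\eps>0$ and $M=\eps^{1-r}$. There is a function $g:\{0,\dots,m\}\to[-M,M]$ with $\bigl|\E g(\mathrm{Bin}(w,p))-\II{w=0}\bigr|\le\eps$ for all $w\in\{0,\dots,m\}$.
\end{lemma}

\begin{proof}
We recall their argument. Let $\Phi_{wj}=\PP[\mathrm{Bin}(w,p)=j]$. By convex separation, it suffices to show that $c_0\le\eps\|c\|_1+M\|\Phi^\top c\|_1$ for all $c\in\mathbb R^{m+1}$. Let $C(z)=\sum_wc_wz^w$, so that $C(1-p+pz)$ has coefficient vector $\Phi^\top c$. The function $C\circ\psi^{-1}$ is bounded by $\|c\|_1$ on $\{\mathrm{Re}\,s\ge0\}$. By~\eqref{eq:mobius}, it is bounded by $\|\Phi^\top c\|_1$ on $\{\mathrm{Re}\,s=r\}$. Hadamard's three-lines theorem at $s=\psi(0)=1$ gives
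\[
|c_0|\le\|c\|_1^{1-1/r}\|\Phi^\top c\|_1^{1/r}
=(\eps\|c\|_1)^{1-1/r}(M\|\Phi^\top c\|_1)^{1/r}
\le\eps\|c\|_1+M\|\Phi^\top c\|_1.\qedhere
\]
\end{proof}

Such a $g$ is found by a linear program with $m+1$ variables. To use it with unknown and unequal $a_i$, we discard some observations. Let $\hat a_{t,i}$ be the fraction of earlier rounds in which $i$ was available, with $\hat a_{1,i}=1$, and let $\tilde a_{t,i}=\max\{p,\hat a_{t,i}\}$. Form $O_t$ by keeping each $i\in\D_t$ independently with probability $p/\tilde a_{t,i}$, and set
\begin{equation}\label{eq:est}
\hf_t(v)=1-\int_0^1g\bigl(|\{i\in v\cap O_t:\ell_{t,i}>u\}|\bigr)\,du.
\end{equation}
For $p=1/2$ we may take $g(j)=(-1)^j$, which gives~\eqref{eq:alt}. We measure the bias of an estimate by
\[
b_t=\max_{v\in\Sw}\bigl|\E[\hf_t(v)\mid\G_t]-f_t(v)\bigr|.
\]

\begin{lemma}\label{lem:bias}
If failures are independent at level $p\le1/2$, the estimates~\eqref{eq:est} lie in $[1-M,1+M]$ and satisfy $\sum_{t=1}^T\E b_t\le\eps T+4M\sqrt{\Lambda T/p}$.
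\end{lemma}

\begin{proof}
We have $f_t(v)=1-\int_0^1\II{w(u)=0}\,du$, where $w(u)=|\{i\in v:\ell_{t,i}>u\}|$. If $O_t$ contained each component independently with probability exactly $p$, Lemma~\ref{lem:psw} would therefore bound the bias by $\eps$. Given $\G_t$, the inclusions are independent with probabilities $p_{t,i}=pa_i/\tilde a_{t,i}$. Since $a_i\ge p$ and $\tilde a_{t,i}\ge p$,
\[
|p_{t,i}-p|\le|\tilde a_{t,i}-a_i|\le|X_i|,\qquad\text{where }X_i=\hat a_{t,i}-a_i.
\]
The Kullback--Leibler divergence between the two laws of $v\cap O_t$ is at most $\sum_{i\in v}X_i^2/(p(1-p))$. Pinsker's inequality now gives
\[
b_t\le\eps+2M\max_{v\in\Sw}\Bigl(\frac1p\sum_{i\in v}X_i^2\Bigr)^{1/2}.
\]
Let $n=t-1\ge1$ and let $Z$ be an independent standard Gaussian. By Hoeffding's lemma, $\E e^{nX_i^2}=\E e^{\sqrt{2n}ZX_i}\le\E e^{Z^2/4}=\sqrt2$. The $X_i$ are independent, so Jensen's inequality yields
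\[
\E\max_{v\in\Sw}\sum_{i\in v}X_i^2\le\frac{\log(2^{m/2}|\Sw|)}n\le\frac\Lambda n.
\]
It remains to sum over $t$, using $b_1\le\eps+2M$ and $1+\sum_{n=1}^{T-1}n^{-1/2}\le2\sqrt T$.
\end{proof}

\section{Algorithms \& their analyses}

All our algorithms are built from Hedge. With $N$ experts and losses in an interval of length $B$, its regret on any sequence is at most $(\log N)/\eta+\eta B^2T/8$ \cite[Theorem~2.2]{CBL}. When estimates of all actions are at hand, we play $v\in\Sw_t$ with probability $x_t(v\mid\Sw_t)$, where
\begin{equation}\label{eq:hedge}
x_t(v\mid S)\propto\II{v\in S}\exp\Bigl(-\eta\sum_{s<t}\hf_s(v)\Bigr).
\end{equation}
As in~\cite{NV}, we analyze this rule by holding the decision set fixed over time.

\begin{lemma}\label{lem:hedge}
If the estimates lie in an interval of length $B$ and $\eta=\sqrt{8\Lambda/T}/B$, then rule~\eqref{eq:hedge} has
$R_T\le B\sqrt{\Lambda T/2}+2\sum_t\E b_t$.
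\end{lemma}

\begin{proof}
For fixed $S$, both $x_t(\cdot\mid S)$ and $f_t$ are $\G_t$-measurable. The regret against $\pi$ is thus
\[
\sum_S\P(S)\sum_{t=1}^T\E\Bigl[\sum_vx_t(v\mid S)f_t(v)-f_t(\pi(S))\Bigr].
\]
Replacing $f_t$ by $\hf_t$ changes the $t$-th expectation by at most $2\E b_t$. After the replacement, the sum over $t$ is the expected regret of Hedge on $S$.
\end{proof}

With full information we can take $\hf_t=f_t$ and obtain $R_T\le\sqrt{\Lambda T/2}$ for every $\P$. This is the reference point for what follows.

\subsection{Algorithm for arbitrary availability}

For general $\P$ the estimates of Section~\ref{sec:est} are not valid. Restricted feedback does, however, reveal the loss of every \emph{policy}. It is therefore enough to find a small pool that contains a nearly optimal policy. We obtain one by sampling, as in the sparsification of mixed strategies~\cite{Alt} and databases~\cite{BLR}.

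To each list $y=(y^1,\dots,y^k)$ of vectors in $\{0,1\}^d$, associate the function $F_y(v)=\frac1k\sum_j\max_{i\in v}y^j_i$ and a policy $\pi_y$ that minimizes $F_y$ on each decision set. The algorithm \SampleHedge{} runs Hedge on these $2^{dk}$ policies, with $k=\lceil\sqrt{\Lambda T/d}\,\rceil$.

\begin{theorem}\label{thm:general}
For every $\P$, the regret of \SampleHedge{} satisfies $R_T\le3(d\Lambda)^{1/4}T^{3/4}$.
\end{theorem}

\begin{proof}
We may assume $\Lambda T\ge d$, since otherwise the bound exceeds $T$. Let $\tau$ be uniform on $[T]$ and $U$ uniform on $[0,1]$, independent of each other and of the interaction. Set $Y_i=\II{\ell_{\tau,i}>U}$. Then $\E\max_{i\in v}Y_i=F(v)$ for every $v$. If $y$ consists of $k$ independent copies of $Y$, Hoeffding's maximal inequality gives
\[
\E\max_{v\in\Sw}|F_y(v)-F(v)|\le\sqrt{\frac{\log(2|\Sw|)}{2k}}\le\sqrt{\frac\Lambda{2k}}.
\]
Some fixed list attains this bound, and its policy has total expected loss within $T\sqrt{2\Lambda/k}$ of the best policy. The regret of tuned Hedge against the pool is at most $\sqrt{Tdk/2}$. Add the two terms and use $\sqrt{\Lambda T/d}\le k\le2\sqrt{\Lambda T/d}$.
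\end{proof}

Covering arguments of this kind are often loose. This one is tight in both $d$ and $T$, even when each decision set has only two actions.

\begin{theorem}\label{thm:generallb}
Let $n=\lfloor(d-1)/m\rfloor\ge1$. For every $T$ there are $\Sw$ and $\P$ with $|\Sw_t|=2$ such that every learner suffers, on some i.i.d.\ losses,
\[
R_T\ge\tfrac16(2e)^{-m}\min\bigl\{T,\;n^{1/4}T^{3/4},\;\sqrt{n^mT}\bigr\}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:general}, stores about $\sqrt{nT}$ bits in the joint law of the losses, in such a way that each decision set gives information about only one of them.

\begin{corollary}
For each fixed $m$ and all $d>m$, the minimax regret over all $\Sw$ and $\P$ is
\[
\min\bigl\{T,\;d^{1/4}T^{3/4},\;d^{m/2}\sqrt T\bigr\}
\]
up to a factor $O_m(\sqrt{\log d})$. The least $\alpha$ for which a bound $\mathrm{poly}(d)\,T^\alpha$ holds uniformly in $m$ is $3/4$.
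\end{corollary}

\begin{proof}
The best policy follows a ranking of the actions. Hedge on all rankings, as in~\cite{KNS}, has regret at most $\sqrt{|\Sw|\Lambda T}$, and $|\Sw|\le(d+1)^m$. Together with the two theorems, this proves the first claim. For the second, fix a large $m$, take $T=n^{2m-1}$ in Theorem~\ref{thm:generallb}, and let $n$ grow. The regret is $\Omega_m(T^{3/4})$ while $d=O_m(T^{1/(2m-1)})$.
\end{proof}

The three feedback schemes of~\cite{NV} thus separate. Among bounds polynomial in $d$, the best exponent is $1/2$ with full information and $3/4$ with restricted feedback. With semi-bandit feedback no exponent below one is possible in the gain version, because identifying the best action can take $\Omega_m(d^m)$ rounds at a gap depending only on $m$ \cite[Theorem~2.1]{SJR}. \SampleHedge{} takes exponential time, and Proposition~\ref{prop:xor} in Appendix~\ref{app:general} gives evidence that polynomial time is impossible.

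\subsection{Algorithm for independent failures}

Let \SleepingMax{} be rule~\eqref{eq:hedge} with the estimates~\eqref{eq:est}, where $\eps=(\Lambda/(pT))^{1/(2r)}$ and $B=2M$. If $p>1/2$, we run it with $p=1/2$. It stores the retained observations and evaluates them only on the current decision set, so round $t$ takes time polynomial in $t$, $d$ and $|\Sw_t|$.

\begin{theorem}\label{thm:indep}
If failures are independent at level $p$, the regret of \SleepingMax{} is at most
\[
\rho_T=\begin{cases}
16\sqrt{\Lambda T},&p\ge1/2,\\[3pt]
11\,T\bigl(\Lambda/(pT)\bigr)^{\frac p{2(1-p)}},&p<1/2.
\end{cases}
\]
\end{theorem}

\begin{proof}
For $p\le1/2$, Lemmas~\ref{lem:bias} and~\ref{lem:hedge} give
\begin{equation}\label{eq:rho}
R_T\le M\sqrt{2\Lambda T}+2\sum_t\E b_t\le2\eps T+9M\sqrt{\Lambda T/p}=11\eps T,
\end{equation}
since $\sqrt{\Lambda T/p}=\eps^rT$ and $M=\eps^{1-r}$. At $p=1/2$ this equals $11\sqrt{2\Lambda T}\le16\sqrt{\Lambda T}$.
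\end{proof}

In contrast to the additive case, a lower bound on the $a_i$ is not enough without independence. Take $2T$ disjoint pairs of components, with losses independent across pairs. The two losses in a pair are fair bits that are either always equal or always opposite, according to a hidden random sign. One more component has constant loss $3/4$ and is always offered as a singleton. With probability $1/3$ each, the decision set also offers a uniformly random pair, all first members as singletons, or all second members as singletons. Then $a_i\ge1/3$ and $\Lambda=O(\log T)$. The singleton rounds reveal nothing about the signs, and an offered pair is new with probability at least $1/2$. A new pair costs $1/8$ in expected regret, so $R_T\ge T/48$.

The next theorem, proved in Appendix~\ref{app:exponent}, shows that the exponent in Theorem~\ref{thm:indep} is the best possible among bounds $\mathrm{poly}(m,\log d)\,T^\alpha$.

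\begin{theorem}\label{thm:exponent}
Fix $p\in(0,1/2)$. For all large $T$ there is a problem with independent failures at level $p$ and $m+\log d=O_p(\log^3T)$ on which every learner suffers, for some i.i.d.\ losses,
\[
R_T\ge c\,T^{1-\frac p{2(1-p)}}/\log^2T,
\]
where $c>0$ is an absolute constant.
\end{theorem}

That construction has more than $T$ components, so one might hope to restore the rate $\sqrt T$ by paying a polynomial in $d$. This fails for every $p<1/2$. In the \emph{$m$-set problem}, each component works independently with probability $p$, and the learner picks any $m$ working components, or all of them if fewer than $m$ work. For $p\ge1/2$, Theorem~\ref{thm:indep} gives regret $O(\sqrt{dT})$.

\begin{theorem}\label{thm:msets}
For each $p\in(0,1/2)$ there are $c,C>0$ with the following property. For all large $m$, $d=\lceil4m/p\rceil$ and all $T\ge e^{Cd}$, every learner for the $m$-set problem suffers $R_T\ge e^{cd}\sqrt T$ on some i.i.d.\ losses.
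\end{theorem}

The proof is in Appendix~\ref{app:msets}. Taking $T=\lceil e^{Cd}\rceil$ gives regret $T^{1/2+\Omega_p(1)}$ with only $O_p(\log T)$ components. Hence, at a fixed level $p$, regret $\mathrm{poly}(d)\sqrt T$ is attainable if and only if $p\ge1/2$. We do not determine the best exponent for $p<1/2$ when factors $\mathrm{poly}(d)$ are allowed. Our results place it strictly above $1/2$ and at most $\min\{3/4,\,1-\frac p{2(1-p)}\}$.

\subsection{Algorithm for sensor selection}

Consider the gain version in which $\Sw$ contains all sets of at most $m$ components and $\Sw_t$ contains those within $\D_t$. Decision sets are now exponentially large and the offline problem contains maximum coverage, so we aim for a fraction $1-1/e$ of the best gain.

We use the online greedy algorithm of Streeter and Golovin~\cite{SG}. On a ground set $D$, it keeps $m$ copies of Hedge over $D$. At step $s$ it starts from $G_{s,0}=\emptyset$. Copy $k$ draws an element, adds it to $G_{s,k-1}$ to form $G_{s,k}$, and is then fed the gains $i\mapsto\hf_s(G_{s,k-1}\cup\{i\})$. In round $t$ we rerun this procedure from the start on $D=\D_t$, with fresh randomness and the parameters of \SleepingMax, and play $V_t=G_{t,m}$. If $\D_t$ is empty, we play the empty set.

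\begin{corollary}
If failures are independent at level $p$, this algorithm runs in time polynomial in $d$ and $T$, and for every policy $\pi$,
\[
\sum_t\E f_t(V_t)\ge(1-1/e)\sum_t\E f_t(\pi(\Sw_t))-m\rho_T.
\]
\end{corollary}

\begin{proof}
Fix $D\ne\emptyset$ and let $v^*$ be the choice of $\pi$ when $\D_t=D$. Consider one run of the procedure on $D$ for all $T$ steps, with randomness independent of the interaction, and put $\Gamma_k=\sum_t\E f_t(G_{t,k})$. Given $\G_t$, its choices at step $t$ are independent of $\hf_t$. The Hedge bound and~\eqref{eq:rho} therefore give
\[
\Gamma_k\ge\sum_t\E f_t(G_{t,k-1}\cup\{i\})-\rho_T\qquad\text{for all }i\in D.
\]
Since each $f_t$ is monotone and submodular, for some $i\in D$ the sum on the right is at least $\Gamma_{k-1}+(TF(v^*)-\Gamma_{k-1})/m$. Induction on $k$ yields $\Gamma_m\ge(1-1/e)TF(v^*)-m\rho_T$. Finally, given $\G_t$ and $\D_t=D$, the action $V_t$ has the law of $G_{t,m}$ given $\G_t$. Averaging over $D$ completes the proof.
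\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:generallb}}\label{app:general}

\paragraph{Decision sets.}
Arrange $mn$ components as $(j,a)$, with stage $j\in[m]$ and index $a\in[n]$. A \emph{route} $v\in[n]^m$ is the action that takes $(j,v_j)$ from each stage. One more component forms a \emph{safe} action with constant loss $1-2^{-m}$. Let
\[
K=\min\bigl\{\lceil\sqrt{T/n}\,\rceil,\;n^{m-1}\bigr\},\qquad
\delta=e^{-m}\min\bigl\{K^{-1/2},\;\sqrt{Kn/T}\bigr\}.
\]
Fix $\mathcal U\subseteq[n]^{m-1}$ of size $K$ and let $\mathcal R=\mathcal U\times[n]$. The decision set consists of the safe action and a uniformly random route $v_t\in\mathcal R$.

\paragraph{Losses.}
Write the losses in the stages as $\ell=(1-x)/2$, where $x$ is a sign vector. For each $\sigma\in\{\pm1\}^{\mathcal R}$ we construct a law of $x$ whose restriction to every $v\in\mathcal R$ satisfies
\begin{equation}\label{eq:route}
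\PP[x|_v=s]=2^{-m}\bigl(1+\delta\sigma_v\,s_1\cdots s_m\bigr),\qquad s\in\{\pm1\}^m.
\end{equation}
Simchowitz et al.~\cite{SJR} plant one such parity. We need $Kn$ overlapping parities with prescribed signs, and we obtain them by duality.

Let $z$ be a uniform sign vector on the first $m-1$ stages, and let $\chi_u(z)=\prod_{j<m}z_{j,u_j}$ for $u\in\mathcal U$. The compact convex set
\[
\bigl\{(\E[h(z)\chi_u(z)])_{u\in\mathcal U}:\ \|h\|_\infty\le1\bigr\}
\]
has support function $c\mapsto\E|\sum_uc_u\chi_u(z)|$. A polynomial $Q$ of degree at most $k$ in uniform signs satisfies $(\E Q^2)^{1/2}\le e^k\,\E|Q|$ \cite[Theorem~9.22]{OD}. The support function is thus at least $e^{-m}\|c\|_2$, and the set contains the Euclidean ball of radius $e^{-m}$. Since $\delta\sqrt K\le e^{-m}$, for each $a\in[n]$ there is $h_a$ with $\|h_a\|_\infty\le1$ and
\[
\E[h_a(z)\chi_u(z)]=\delta\sigma_{(u,a)}\qquad\text{for all }u\in\mathcal U.
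\]
Given $z$, draw independent signs $z_{m,a}$ with means $h_a(z)$. Draw $\xi\in\{\pm1\}^m$ independently and uniformly subject to $\prod_j\xi_j=1$, and set $x_{j,a}=\xi_jz_{j,a}$. On a route $v\in\mathcal R$, the product of all $m$ signs has mean $\delta\sigma_v$. Every nonempty proper subproduct has mean zero because of $\xi$. This proves~\eqref{eq:route}.

\paragraph{Regret.}
By~\eqref{eq:route}, $F(v)=1-2^{-m}(1+\delta\sigma_v)$. A route is better than the safe action exactly when $\sigma_v=1$, and a wrong choice costs $2^{-m}\delta$. Flipping $\sigma_v$ changes the law of the observations only in rounds with $v_t=v$. The Kullback--Leibler divergence between the two laws of the history is therefore at most
\[
\frac T{Kn}\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{3T\delta^2}{Kn}\le\frac12.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\sigma$, the learner thus errs with probability at least $1/4$ in every round. By~\eqref{eq:iid}, some $\sigma$ gives $R_T\ge2^{-m}\delta T/4$.

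If $T\le n$, then $K=1$ and $e^m\delta=1$. If $T>n$ and $K=\lceil\sqrt{T/n}\,\rceil$, then $e^m\delta\ge(n/T)^{1/4}/\sqrt2$. Otherwise $K=n^{m-1}<\sqrt{T/n}$ and $e^m\delta=\sqrt{n^m/T}$. The theorem follows in each case. \qed

\medskip
The same problem is also computationally difficult. In \emph{noisy $m$-XOR} there is an unknown $y\in\{\pm1\}^{m\times n}$. A sample is a uniform $v\in[n]^m$ together with the sign $\sigma_v=\prod_jy_{j,v_j}$, flipped with probability $1/4$. The known polynomial-time methods use about $n^{m/2}$ samples; see~\cite{BM}.

\begin{proposition}\label{prop:xor}
Suppose that, on decision sets with two actions, a learner runs in time $\mathrm{poly}(d,T)$ and guarantees $R_T\le d^aT^{1-c}$, where $a,c>0$ do not depend on $m$. Then for every fixed $m$ and integer $C>a/c$, the sign of a fresh $v$ in noisy $m$-XOR can be predicted in polynomial time from $n^C$ samples, with error probability $o(1)$.
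\end{proposition}

\begin{proof}
Take $\mathcal R=[n]^m$ and $x_{j,b}=\xi_jy_{j,b}$, where $\prod_j\xi_j=1$ with probability $3/4$ and $\xi$ is uniform given its product. Then~\eqref{eq:route} holds with $\delta=1/2$. One round of feedback can be simulated from one sample, by drawing $m$ uniform signs whose product is the noisy label. Let $T=n^C$ and present the fresh route in a uniformly random round. Predict $+1$ if the learner takes the route and $-1$ otherwise. The error probability is $2^{m+1}R_T/T=o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exponent}}\label{app:exponent}

The \emph{$p$-thinning} of a law $\mu$ on $\{0,1,2,\dots\}$ is the law of $\mathrm{Bin}(W,p)$ with $W\sim\mu$. It acts on generating functions by the substitution $z\mapsto1-p+pz$. Let $H^2(\mu,\mu')=\sum_j(\sqrt{\mu(j)}-\sqrt{\mu'(j)})^2$. Recall that $H^2$ is subadditive over products and that total variation distance is at most $H$. The next lemma follows the method of~\cite{PSW}.

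\begin{lemma}\label{lem:pair}
For $p\in(0,1)$ and $L>0$ there are laws $\mu_+$ and $\mu_-$ with
\[
\mu_+(0)-\mu_-(0)\ge\frac{e^{-L}}{3(L+4)}
\]
whose $p$-thinnings satisfy $H^2\le e^{-2rL}(L+4)^2/4$.
\end{lemma}

\begin{proof}
Let $h_L(z)=(1-z)^2e^{-L\psi(z)}=\sum_jc_j(L)z^j$. Its derivative is $-2(1-z+L)e^{-L\psi(z)}$, so $|(zh_L)'|\le2(L+4)$ on the open unit disk. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_j(j+1)^2c_j(L)^2\le4(L+4)^2.
\end{equation}
By Cauchy--Schwarz, $A=\sum_j|c_j(L)|\le3(L+4)$. Letting $z\to1$ and $z\to-1$ along the real axis shows that $\sum_jc_j(L)=0$ and $A\ge4$. Hence
\[
\mu_\pm(j)=\frac{\nu(j)}2+\frac{|c_j(L)|\pm c_j(L)}{2A},\qquad\text{where }\nu(j)=\frac1{(j+1)(j+2)},
\]
are probability laws, and $\mu_+(0)-\mu_-(0)=e^{-L}/A$.

The law $\nu(j)=\int_0^1(1-x)x^j\,dx$ is a mixture of geometric laws. Thinning turns the geometric law with ratio $x$ into the one with ratio $y$, where $x=y/(p+(1-p)y)$. Since $dx/dy\ge p$, the thinning of $\nu$ is at least $p\nu$ pointwise. The thinnings $\mu_\pm'$ of $\mu_\pm$ therefore satisfy $\mu_\pm'(j)\ge p/(4(j+1)^2)$.

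By~\eqref{eq:mobius}, $h_L(1-p+pz)=p^2e^{-rL}h_{L/p}(z)$, so $\mu_+'(j)-\mu_-'(j)=p^2e^{-rL}c_j(L/p)/A$. Using $(\sqrt a-\sqrt b)^2\le(a-b)^2/(4\min\{a,b\})$ and~\eqref{eq:parseval},
\[
H^2\le\frac{p^3e^{-2rL}}{16}\cdot4\Bigl(\frac Lp+4\Bigr)^2\le\frac{e^{-2rL}(L+4)^2}4.\qedhere
\]
\end{proof}

\paragraph{Decision sets.}
Let $m=\lceil\log^3T\rceil$ and take $\lceil p^{-m}\rceil$ disjoint \emph{groups} of $m$ components. Each of these components works independently with probability $p$. An extra component $0$ always works and has loss one. The decision set contains $\{0\}$, the pairs $\{0,i\}$ with $i$ working, and the groups in which every component works. Thus $\D_t$ is the set of working components, and $m+\log d=O_p(\log^3T)$. The number of available groups converges in law to a Poisson variable with mean one. For large $T$ it equals two with probability at least $1/6$.

\paragraph{Losses.}
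Let $p'=p+1/\log T$, $r'=(1-p')/p'$ and $L=\log(16T\log^2T)/(2r')$. For large $T$ we have $p'<1/2$ and $L+4\le\log T$. Take $\mu_\pm$ from Lemma~\ref{lem:pair} with parameters $p'$ and $L$. Their $p'$-thinnings satisfy $H^2\le1/(64T)$. Since $1/r'-1/r\le4/\log T$,
\[
\Delta=\mu_+(0)-\mu_-(0)\ge\frac{T^{-1/(2r')}}{12\log^2T}\ge\frac{T^{-1/(2r)}}{12e^2\log^2T}.
\]
Give each group $j$ an independent uniform sign $\sigma_j$. In every round and independently for each group, draw $W\sim\mu_{\sigma_j}$ and throw $W$ balls independently and uniformly onto the components of the group. A component has loss one if it is hit and zero otherwise. The expected loss of group $j$ is $1-\mu_{\sigma_j}(0)$.

\paragraph{Regret.}
Condition on a decision set in round $t$ that contains exactly two groups $j$ and $k$, and on the signs of all other groups. We compare the laws of the history under $(\sigma_j,\sigma_k)=(+,-)$ and $(-,+)$. By Hoeffding's inequality, with probability at least $1-2/T$, the working fraction $\phi$ of each of these two groups was at most $p'$ in every earlier round. Fix earlier decision sets with this property.

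One round of observations from a group can then be generated from a sample of the $p'$-thinning of its law: keep each ball with probability $\phi/p'$, and throw the kept balls uniformly onto the working components. The total variation distance between the two histories is thus at most $2/T+\sqrt{2T/(64T)}\le1/2$.

With probability $1/2$ the two signs differ. In that case the learner misses the better group with probability at least $1/4$, and every other action costs at least $\Delta$ more. The integrands in~\eqref{eq:iid} are nonnegative, so the regret averaged over the signs is at least $T\Delta/48$. \qed

\section{Proof of Theorem~\ref{thm:msets}}\label{app:msets}

\paragraph{Losses.}
Let
\[
w=\lfloor(1/2-p)m\rfloor,\qquad q=\frac w{2m},\qquad K=\binom mw,\qquad \delta=(800\,d\,Tp^w)^{-1/2}.
\]
Let $\E_0$ refer to the law under which the losses are independent $\mathrm{Bernoulli}(q)$ variables. For $U\subseteq[d]$ with $|U|=w$, define $\chi_U(\ell)=\prod_{i\in U}(q-\ell_i)/\sqrt{q(1-q)}$. Under this law the $\chi_U$ are centered and orthonormal, and $|\chi_U|\le q^{-w/2}$. All sums over $U$ below range over sets of size $w$.

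Draw $\theta_U$ independently and uniformly from $[-1,1]$. Given $\theta$, the loss vectors are i.i.d.\ with density $1+\delta\sum_U\theta_U\chi_U$ relative to the product law. For $C$ large enough, $T\ge e^{Cd}$ implies
\begin{equation}\label{eq:small}
\delta\,2^dq^{-w/2}\le1/2,
\end{equation}
so the density lies in $[1/2,3/2]$. For $|v|=m$, computing the probability that all losses in $v$ vanish gives
\[
F(v)=1-(1-q)^m-\delta\kappa Y_v,\qquad\text{where }Y_v=\sum_{U\subseteq v}\theta_U,\quad\kappa=q^{w/2}(1-q)^{m-w/2}.
\]
Rounds with $|\D_t|<m$ contribute no regret. In the other rounds we compare the values of $Y$ obtained by the best policy and by the learner, averaged over $\theta$.

\paragraph{The best policy.}
Since $\E|\D_t|\ge4m$, Chebyshev's inequality gives $|\D_t|\ge2m$ with probability at least $1/2$. In that case there are disjoint available actions $v$ and $v'$. The difference $X=Y_v-Y_{v'}$ is a sum of $2K$ independent centered uniform variables, so $\E X^2=2K/3$ and $\E X^4\le3(\E X^2)^2$. H\"older's inequality gives $\E|X|\ge\sqrt{2K}/3$, and therefore $\E\max\{Y_v,Y_{v'}\}\ge\sqrt{2K}/6$. When $m\le|\D_t|<2m$, the expected maximum is still nonnegative. Hence
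\begin{equation}\label{eq:comp}
\E\Bigl[\II{|\D_t|\ge m}\max_{v\in\Sw_t}Y_v\Bigr]\ge\frac{\sqrt K}{10}.
\end{equation}

\paragraph{The learner.}
Fix $\D_t$ with $|\D_t|\ge m$. Relative to $\theta=0$, the observation in round $s$ has likelihood ratio
\[
J_s=1+\delta\sum_{U\subseteq\D_s}\theta_U\chi_U(\ell_s)\ge\frac12.
\]
We integrate by parts in the prior, as in the van Trees inequality. With $\tau_U=(1-\theta_U^2)/2$, every smooth $h$ satisfies $\E[\theta_Uh(\theta)]=\E[\tau_U\,\partial_Uh(\theta)]$. Apply this to the polynomial $h(\theta)=\PP[V_t=v\mid\theta,\D_t]$, whose derivative is
\[
\partial_Uh(\theta)=\E\Bigl[\II{V_t=v}\sum_{s<t}\frac{\partial_UJ_s}{J_s}\Bigm|\theta,\D_t\Bigr].
\]
Summing over $v$ and $U\subseteq v$ gives
\[
\E[Y_{V_t}\mid\D_t]=\E[Z_{V_t}\mid\D_t]\le\E\max_{|v|=m}Z_v,
\qquad\text{where }Z_v=\sum_{s<t}\frac\delta{J_s}\sum_{U\subseteq v\cap\D_s}\tau_U\chi_U(\ell_s).
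\]
Given $\theta$, the terms indexed by $s$ are i.i.d., and by~\eqref{eq:small} they are bounded by $1/2$ in absolute value. Changing measure to $\E_0$ shows that each has mean zero and second moment
\[
\E_0\Bigl[\frac{\delta^2}{J_s}\Bigl(\sum_{U\subseteq v\cap\D_s}\tau_U\chi_U(\ell_s)\Bigr)^2\Bigr]\le\frac{\delta^2Kp^w}2,
\]
where we used orthonormality, $\tau_U\le1/2$ and $\PP[U\subseteq\D_s]=p^w$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E e^{\lambda Z_v}\le\exp(\lambda^2K/(1600d))$ for $0<\lambda\le1$. There are at most $e^d$ actions. Take $\lambda=40d/\sqrt K$, which is at most one for large $m$ because $K\ge2^w$. Then
\begin{equation}\label{eq:learner}
\E\max_{|v|=m}Z_v\le\frac d\lambda+\frac{\lambda K}{1600d}=\frac{\sqrt K}{20}.
\end{equation}

\paragraph{Regret.}
By~\eqref{eq:iid}, \eqref{eq:comp} and~\eqref{eq:learner}, some $\theta$ gives
\[
R_T\ge\frac{T\delta\kappa\sqrt K}{20}=\frac1{20}\sqrt{\frac{T\,\kappa^2K}{800\,d\,p^w}}.
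\]
Since $w$ is a mode of $\mathrm{Bin}(2m,q)$,
\[
\kappa^2K=\frac{\binom mw}{\binom{2m}w}\,\PP[\mathrm{Bin}(2m,q)=w]
\ge\frac1{2m+1}\Bigl(\frac{m-w}{2m}\Bigr)^w
\ge\frac1{2m+1}\Bigl(\frac{1+2p}4\Bigr)^w.
\]
Consequently,
\[
R_T\ge\frac{\sqrt T}{20\sqrt{800\,d\,(2m+1)}}\Bigl(\frac{1+2p}{4p}\Bigr)^{w/2}.
\]
The base exceeds one because $p<1/2$, and $w$ grows linearly in $d$. This proves the theorem. \qed

\end{document}
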